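# Tight Bounds for Elastic Caching with Subadditive Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the elastic caching problem of Gupta, Krishnaswamy, Kumar and Panigrahi, an online algorithm pays for its evictions and, in every time step, a maintenance cost that depends on the set of cached pages. If the pages may be split among several rented caches, this cost is subadditive. We show that the optimal competitive ratio for monotone subadditive costs on $n$ pages is $\Theta(\log n/\log\log n)$, with or without randomization. The algorithm is deterministic and handles arbitrary eviction weights. The randomized lower bound uses unit weights and one fixed cost function.

We also show that (a) for fractionally subadditive (XOS) costs with arbitrary weights, the optimal ratio is exactly 2, again with or without randomization; (b) for every finite monotone cost function, the optimal deterministic ratio in the worst case over weights equals a simple static parameter of the function; and (c) for monotone submodular costs, randomization lowers the ratio from 2 to $e/(e-1)$. Our bounds concern competitiveness: we make no polynomial-time claim for subadditive or general monotone costs.

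## 1 Introduction

Classical paging fixes the cache size $k$ and counts evictions. Its optimal competitive ratio is $k$ for deterministic algorithms [20] and $\Theta(\log k)$ for randomized ones [12], also when pages have weights [2, 22]. In the cloud, fast memory is rented, and the amount to rent becomes part of the online decision. Gupta, Krishnaswamy, Kumar and Panigrahi [13] introduced *elastic caching* to model this.

In their model there is a set $V$ of $n$ pages. At time $t$ a page $i_t$ is requested, and the algorithm chooses a cache $A_t\subseteq V$ containing $i_t$. It is charged twice:

- *Eviction cost:* each page $i\in A_{t-1}\setminus A_t$ costs its weight $w_i>0$.
- *Maintenance cost:* holding $A_t$ costs $C(A_t)$, for a known monotone function $C:2^V\to\mathbb R_{\ge0}$.

When $C$ depends only on the total size of the cached pages, they give a randomized $O(\log n)$-competitive algorithm. For set functions they give two deterministic bounds: 2 if $C$ is submodular, and $n$ in general.

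An important class of costs lies between these two bounds. A customer who may rent several caches pays for the cheapest way of spreading the pages over them. Whatever the price list, the resulting cost is *subadditive*: $C(A\cup B)\le C(A)+C(B)$. It need not be submodular, since even the number of equal-sized cache units needed to hold a set of pages is not. Subadditivity is also enough for the simplification of the configuration LP made in [13, Section 3], although the algorithm there needs submodularity for an uncrossing argument. We ask how much subadditivity alone is worth.

### 1.1 Our Results.

Our main theorem answers this question up to a constant factor.

**THEOREM 1.1. (MAIN THEOREM)**

*(a) Elastic caching with a monotone subadditive maintenance cost and arbitrary weights has a deterministic algorithm with competitive ratio $(1+o(1))\ln n/\ln\ln n$. There is also a single deterministic algorithm that, for every $k\ge3$, pays $O(\log k/\log\log k)$ times the cost of any schedule that never holds more than $k$ pages.*

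*(b) For every large $n$, there is a monotone subadditive cost on $n$ unit-weight pages for which every randomized algorithm has competitive ratio $\Omega(\log n/\log\log n)$.*

Thus randomization, which improves the ratio for paging exponentially, gains at most a constant factor here in the worst case. For *XOS* costs, the maxima of non-negative additive functions, it gains nothing. This class contains the monotone submodular functions and the values of fractional covering problems.

**THEOREM 1.2. (XOS COSTS)** *Elastic caching with an XOS maintenance cost and arbitrary weights has a deterministic 2-competitive algorithm. For every $K<2$, there are an XOS cost and page weights for which no randomized algorithm is $K$-competitive.*

These upper bounds come from one algorithm, which is optimal among deterministic algorithms for each cost function separately. A *test* consists of a set $A$, a page $j\in A$, and a random set $B$ with $j\in B\subseteq A$. Let $\rho(C)$ be the least $K\ge1$ such that, for every test,

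$$\Pr[i\notin B]\le 1/K\ \text{ for all } i\in A\quad\Longrightarrow\quad C(A)\le K\cdot\mathbb E[C(B)].\tag{1.1}$$

**THEOREM 1.3. (EXACT DETERMINISTIC RATIO)** *Let $C$ be any finite, non-negative, monotone set function. For all weights there is a deterministic $\rho(C)$-competitive algorithm. If $1\le K<\rho(C)$ and all weights equal a sufficiently large number, then no deterministic algorithm is $K$-competitive.*

This recovers both deterministic bounds of [13]. It also shows that the leading constant in Theorem 1.1(a) is optimal for deterministic algorithms. We do not determine the leading constant for randomized algorithms.

Finally, randomization does help in the submodular case.

**THEOREM 1.4. (SUBMODULAR COSTS)** *Elastic caching with a monotone submodular maintenance cost and arbitrary weights has a randomized $e/(e-1)$-competitive algorithm.*

This is best possible, since ski rental is a special case [14]. The optimal ratios are therefore as follows.

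| Monotone maintenance cost | Deterministic | Randomized |
|---|---|---|
| submodular | $2$ (from [13]) | $e/(e-1)$ |
| XOS | $2$ | $2$ |
| subadditive | $(1+o(1))\ln n/\ln\ln n$ | $\Theta(\log n/\log\log n)$ |

### 1.2 Our Techniques.

The algorithm charges a price to each cached page, and evicts a page once its accumulated charge reaches its weight. This is the scheme of Young's Landlord algorithm [22]. What matters is the choice of prices, and LP duality shows that suitable ones exist whenever (1.1) holds. Dütting, Kesselheim and Lucier [8] used duality in a similar way to find item prices for subadditive buyers. For subadditive $C$, about $\log_K n$ independent copies of $B$ cover $A$, so (1.1) holds when $K^K\approx n$.

The randomized lower bounds take more work. We would like to hide the optimal cache among many *bundles* of pages, let $C$ count the bundles needed to cover the cache, and rule out bundles gradually. There are three obstacles. The algorithm can hold the union of several bundles, and so evict far fewer pages than the optimum. The function $C$ is fixed, so a bundle that has been ruled out remains available at the same price. And the construction must be repeatable, so the optimum must be able to afford discarding everything it holds.

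We make each new group of requested pages reveal one symbol of the hidden bundle's name. An old bundle then still covers old pages, but is useless for new ones. An algorithm that rents few bundles must keep moving old pages to new bundles, much as in the trade-offs of Bentley and Saxe [3] for dynamic data structures. Each move loses very few pages. However, a second-moment argument, like the one for percolation on trees [19], shows that the losses add up to a constant fraction on many time scales. We request the pages again on each scale.

For XOS costs we cannot afford to lose a constant factor. We first prove the bound in a game where bundles that have been ruled out disappear. We then nest many copies of this game inside one fixed cost function, so that an outdated bundle can help in only one copy at a time.

### 1.3 Related Work.

Caching with linear rental costs is studied in [15, 17]. Koufogiannakis and Young [16] and Doron-Arad and Naor [6] give deterministic algorithms for paging under arbitrary monotone feasibility constraints. Doron-Arad and Naor [7] also prove a polynomial randomized lower bound for online set cover with exponentially many elements. Lower bounds based on hard constraints do not apply directly to our setting, where the union of two cheap caches is always cheap.

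The hierarchy of submodular, XOS and subadditive functions comes from combinatorial auctions [18, 10]. XOS and subadditive functions can be approximated by submodular ones within factors $O(\sqrt n)$ and $O(\sqrt n\log n)$ [1]. Combined with [13], this gives the best earlier ratios that we know of for these classes. Approximating a subadditive function by an XOS function loses $\Theta(\log n)$ in the worst case [4], so Theorem 1.1(a) does not follow from Theorem 1.2 in that way.

Theorem 1.4 adapts the standard exponential threshold rule [14, 5]. Wang and Wong [21] obtained the same ratio for ski rental with submodular purchase costs.

### 1.4 Preliminaries and Notation.

For a vector $a$ we write $a(S)=\sum_{i\in S}a_i$. Submodular, XOS and subadditive costs are normalized so that $C(\emptyset)=0$. The cache starts empty, and we sometimes call maintenance cost *rent*.

An algorithm is $K$-competitive if its expected cost on every fixed request sequence is at most $K\cdot OPT$ plus a constant, which may depend on $V$, $w$ and $C$. Our algorithms need no such constant. For the randomized lower bounds we repeat a random *phase* independently. By Yao's principle, it suffices to compare the expected cost per phase of a deterministic algorithm with the cost per phase of an offline schedule.

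**FACT 1.1.** *Suppose non-negative amounts are charged to pages over time, and no page is charged before its first request. Suppose that after each request for page $i$, and before its next request (if any), $i$ is charged at most $w_i$ in total. Then for any schedule $(O_t)$, the total charge made to pages $i$ at times $t$ with $i\notin O_t$ is at most the eviction cost of that schedule.*

*Proof.* If $i\notin O_t$ at some time in such an interval, then the schedule evicted $i$ in that interval and paid $w_i$. ∎

### 1.5 Roadmap.

Section 2 gives the algorithm and proves Theorem 1.1(a), and Section 3 proves Theorem 1.1(b). Sections 4, 5 and 6 prove Theorems 1.2, 1.3 and 1.4.

## 2 An $O(\log n/\log\log n)$-competitive Algorithm for Subadditive Costs

### 2.1 The Prices.

To obtain a bound in terms of $k$, we let the target ratio depend on the number of pages.

**DEFINITION 1.** *A non-decreasing function $K:\mathbb N\to[1,\infty)$ is* admissible *for $C$ if every test with*

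$$\mathbb E\big[K(|B|)\,\mathbf 1[i\notin B]\big]\le1\qquad\text{for all } i\in A$$

*satisfies $C(A)\le\mathbb E[K(|B|)\,C(B)]$.*

For constant $K$, this is condition (1.1).

**LEMMA 2.1.** *Let $K$ be admissible and let $j\in A$. There are prices $a\in\mathbb R_{\ge0}^A$ with $a_j=0$ such that*

$$C(A)+a(A)\le K(|B|)\,\big(C(B)+a(A\setminus B)\big)\qquad\text{whenever } j\in B\subseteq A.\tag{2.1}$$

*Proof.* The constraint for $B$ can be written as

$$\sum_{i\in A}a_i\big(1-K(|B|)\,\mathbf 1[i\notin B]\big)\le K(|B|)\,C(B)-C(A).$$

Suppose there is no non-negative solution. By Farkas' lemma, some convex combination of the constraints has non-negative coefficients on the left and a negative right-hand side. Viewed as a distribution over $B$, this combination contradicts Definition 1. Finally, $a_j$ has coefficient 1 in every constraint, so we may lower it to 0. ∎

### 2.2 The Online Algorithm.

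**The Intuition.** The left side of (2.1) is what the algorithm spends per unit of time: its rent, and the charges that finance its later evictions. Let $B$ be the part of its cache that the optimum also holds. The optimum pays at least $C(B)$ in rent, and it has already paid to evict the pages of $A\setminus B$. So the right side can be billed to the optimum.

**The Formal Algorithm.** Fix an admissible $K$. The algorithm keeps its cache $A$, and a balance $\gamma_i$ for each $i\in A$.

> **Algorithm 2.1** PRICEANDEVICT$(t,i_t)$
>
> 1. Add $i_t$ to $A$, set $\gamma_{i_t}\leftarrow0$, and start a clock at 0.
> 2. **while** the clock is below 1:
>    - Compute the prices $a$ of Lemma 2.1 for $A$ and $j=i_t$.
>    - Run the clock, raising each $\gamma_i$ at rate $a_i$, until the clock reaches 1 or some $\gamma_i$ reaches $w_i$.
>    - Remove from $A$ every page with $\gamma_i=w_i$.
> 3. Set $A_t\leftarrow A$.

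The loop runs at most $n$ times and never removes $i_t$. Each iteration solves a linear system with exponentially many constraints. For constant $K$, separating over them amounts to the one-step problem of minimizing $C(B)+a(A\setminus B)$.

**LEMMA 2.2.** *Let $C$ be monotone and let $K$ be admissible. Algorithm 2.1 pays at most $K(k)$ times the cost of any schedule $(O_t)$ with $|O_t|\le k$ for all $t$.*

*Proof.* All integrals below are over the clock of step $t$. The set $A$ only shrinks while the clock runs, so $C(A_t)\le\int C(A)$. Each eviction of page $i$ is preceded by charges of $w_i$ since its last request. Hence the algorithm pays at most $\sum_t\int\big(C(A)+a(A)\big)$.

Apply (2.1) with $B=A\cap O_t$, which contains $i_t$. Since $C$ and $K$ are monotone, the algorithm pays at most

$$K(k)\Big(\sum_t C(O_t)+\sum_t\int a(A\setminus O_t)\Big).$$

By Fact 1.1, the second sum is at most the eviction cost of $(O_t)$. ∎

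The same proof works if the cost function changes over time, provided that it is revealed with each request and $K$ is admissible for it.

### 2.3 Bounding the Ratio.

For $x\ge1$, let $\kappa(x)\ge3$ solve $\kappa^{\kappa-3}=x$. The function $\kappa$ is increasing, and $\kappa(x)=(1+o(1))\ln x/\ln\ln x$.

**LEMMA 2.3.** *Let $C$ be monotone and subadditive, let $A\ne\emptyset$, and let $\kappa\ge\kappa(|A|)$. If a random set $B\subseteq A$ misses each page of $A$ with probability at most $1/\kappa$, then $C(A)\le\kappa\,\mathbb E[C(B)]$.*

*Proof.* Draw independent copies $B_1,B_2,\dots$ of $B$, and let $N$ be the first index at which they cover $A$. Then

$$\mathbb E[N]=\sum_{r\ge0}\Pr[N>r]\le\sum_{r\ge0}\min\{1,|A|\kappa^{-r}\}\le\log_\kappa|A|+3\le\kappa .$$

Subadditivity gives $C(A)\le\sum_{r\le N}C(B_r)$. By Wald's identity, the right side has expectation $\mathbb E[N]\,\mathbb E[C(B)]$. ∎

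*Proof of Theorem 1.1(a).* By Lemma 2.3, the constant $\kappa(n)$ is admissible. Lemma 2.2 now gives the first claim.

For the second claim, we show that $K(x)=2\kappa(2x)$ is admissible. Take a test satisfying the hypothesis of Definition 1, and put $\kappa=\kappa(|A|)$. Since $K\ge6$, we have $\mathbb E|A\setminus B|\le|A|/6$. So the event $\mathcal G=\{|B|\ge|A|/2\}$ has probability at least $1/2$. On this event $K(|B|)\ge2\kappa$, and therefore $\Pr[i\notin B\mid\mathcal G]\le1/\kappa$ for all $i\in A$. Lemma 2.3 gives

$$C(A)\le\kappa\,\mathbb E[C(B)\mid\mathcal G]\le\mathbb E[2\kappa\,\mathbf 1_{\mathcal G}\,C(B)]\le\mathbb E[K(|B|)\,C(B)].$$

By Lemma 2.2, the ratio is at most $2\kappa(2k)=O(\log k/\log\log k)$. ∎

## 3 A Matching Lower Bound for Randomized Algorithms

Fix an integer $q\ge2$, and set

$$H=8q,\qquad\lambda=10q,\qquad m=\lambda^H,\qquad b=m^3,\qquad s=m^4 .$$

We construct an instance with $m^8+1=q^{O(q)}$ unit-weight pages on which every randomized algorithm has ratio at least $q/320$. Choosing $q$ as large as $n$ permits, and padding with pages that $C$ ignores, then proves Theorem 1.1(b).

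### 3.1 The Cost Function.

A *word* is an element of $[b]^m$. Each word $\tau$ receives a *hole* $E_\tau\subseteq[s]$, and we need the holes to behave like independent random sets. Let $W$ be a random set of words that contains each word independently with probability $1/q$. An intersection of no holes is understood to be $[s]$.

**LEMMA 3.1.** *The holes can be chosen so that:*

*(i) $|E_\tau|\le2s/q$ for every word $\tau$;*

*(ii) for every family $\mathcal N$ of at most $m$ sets, each having at most $q$ words, if $W$ contains a member of $\mathcal N$ with probability at least $1/2$, then*

$$\Big|\bigcup_{N\in\mathcal N}\ \bigcap_{\tau\in N}E_\tau\Big|\ge s/4 .$$

*Proof.* For each $x\in[s]$, draw an independent copy $W_x$ of $W$. Put $E_\tau=\{x:\tau\in W_x\}$. Then $x$ lies in the union in (ii) exactly when $W_x$ contains a member of $\mathcal N$.

By Hoeffding's inequality, a given word violates (i) with probability at most $e^{-2s/q^2}$, and a given family violates (ii) with probability at most $e^{-s/8}$. There are $e^{3m\ln m}$ words, and at most $(b^m+1)^{qm}\le e^{4qm^2\ln m}$ non-empty families. Since $s=m^4$, $q\le\ln m$ and $m\ge20^{16}$, the total failure probability is below 1. ∎

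The pages are a special page $\star$ and all triples $(r,c,x)\in[m]\times[b]\times[s]$. The *group* $G(r,c)$ consists of the $s$ pages $(r,c,\cdot)$. Each word defines a *bundle*

$$P_\tau=\{\star\}\cup\{(r,\tau_r,x):\ r\in[m],\ x\notin E_\tau\}.$$

Let $\mathrm{cov}(A)$ be the least number of bundles that cover $A$, or $\infty$ if there is no cover. Define

$$C(A)=\varepsilon\cdot\min\{\mathrm{cov}(A),\,q+1\},\qquad\text{where }\ \varepsilon=\frac1{(H+1)(q+1)} .$$

This function is monotone and subadditive.

### 3.2 The Request Sequence.

A phase consists of rounds $1,\dots,m$. For each $0\le h\le H$, divide the rounds into consecutive *blocks of height $h$*, each containing $\lambda^h$ rounds. Let $I_h(t)$ be the block of height $h$ that contains round $t$. Since $\lambda$ is even, each half of a block of height $h\ge1$ is a union of blocks of height $h-1$.

At the start of a phase, draw a uniformly random word $\sigma$. Round $t$ has three parts.

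1. Request the pages of $G(t,\sigma_t)$.
2. Request $\star$ for $s/\varepsilon$ consecutive steps.
3. For each block $I$ of positive height that ends with round $t$, and each round $r$ in the first half of $I$, request the pages of $G(r,\sigma_r)$.

**LEMMA 3.2.** *An offline schedule pays at most $20ms$ per phase.*

*Proof.* Hold $P_\sigma$ together with the requested page. The rent is $ms$ in total over the second parts of the rounds. Each of the $m$ groups is requested at most $H+1$ times, so the other steps cost at most $(H+1)ms\cdot(q+1)\varepsilon=ms$ in rent.

By Lemma 3.1(i), at most $(H+1)m\cdot2s/q\le17ms$ requests are to pages outside $P_\sigma$. Each causes at most one eviction. Changing bundles for the next phase costs at most $ms$. ∎

### 3.3 The Cost of an Online Algorithm.

Fix a deterministic algorithm and the history before the phase. Call round $t$ *cheap* if, at some step of its second part, the cache is covered by at most $q$ bundles. In that case take the first such step, and let $T_t$ be the words of such a cover, chosen by a fixed rule. Otherwise put $T_t=\emptyset$.

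Call the phase *lucky* if $\tau_r=\sigma_r$ for some rounds $t<r$ and some $\tau\in T_t$. The set $T_t$ is determined by $\sigma_1,\dots,\sigma_t$. Hence the phase is lucky with probability at most $qm^2/b\le1/2$.

For a cheap round $t$ and a block $I\ni t$, define the words that are *new in $I$* by

$$N(t,I)=T_t\setminus\bigcup_{t'<\min I}T_{t'} .$$

These sets grow with $I$. Put $\nu_h(t)=|N(t,I_h(t))|$ and $\nu_{-1}(t)=0$. We say that height $h\ge0$ is *good for $t$* if

$$\nu_h(t)-\nu_{h'}(t)<h-h'\qquad\text{for all }-1\le h'<h.\tag{3.1}$$

**CLAIM 1.** *For each cheap round $t$, at most $q$ heights are not good.*

*Proof.* Consider the integers $h-\nu_h(t)$ for $h=-1,0,\dots,H$. Height $h$ is good exactly when its term exceeds all earlier terms. The sequence starts at $-1$, rises by at most 1 per step, and ends at $H-q$ or above. So at least $H+1-q$ of the $H+1$ heights are good. ∎

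For a block $I$ of height $h\ge1$, let $Q(I)$ be the set of cheap rounds in its second half for which $h$ is good. Call $I$ *rich* if $|Q(I)|\ge|I|/8$.

**CLAIM 2.** *If at most $m/8$ rounds are not cheap, then $\sum_{I\text{ rich}}|I|/2\ge qm$.*

*Proof.* There are $mH/2$ pairs $(t,h)$ with $h\ge1$ and $t$ in the second half of $I_h(t)$. In at most $mH/8$ of them, $t$ is not cheap. By Claim 1, in at most $qm=mH/8$ others, $h$ is not good. Hence $\sum_I|Q(I)|\ge mH/4$.

Blocks that are not rich contribute at most $mH/8$ to this sum. The rich blocks therefore contribute at least $mH/8=qm$, and each contributes at most $|I|/2$. ∎

The next lemma is the main step. It shows that the algorithm changes bundles so often within a rich block that a constant fraction of $[s]$ is left uncovered at some point.

**LEMMA 3.3.** *If $I$ is rich, then the set*

$$X(I)=\bigcup_{t\in Q(I)}\ \bigcap_{\tau\in N(t,I)}E_\tau$$

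*has at least $s/4$ elements.*

*Proof.* Let $h$ be the height of $I$, and write $Q=Q(I)$ and $N_t=N(t,I)$. Take $t'\le t$ in $Q$, and suppose the smallest block containing both has height $h-u$. We claim that

$$|N_t\cap N_{t'}|\le u.\tag{3.2}$$

If $t'=t$, then $u=h$, and (3.1) with $h'=-1$ gives $|N_t|\le h$. If $t'<t$, then $t'$ precedes the block $I_{h-u-1}(t)$, so no word of $T_{t'}$ is new in that block. Thus $|N_t\cap N_{t'}|\le\nu_h(t)-\nu_{h-u-1}(t)\le u$, again by (3.1).

Now consider the random variable

$$Z=\frac1{|Q|}\sum_{t\in Q}q^{|N_t|}\,\mathbf 1[N_t\subseteq W].$$

It has mean 1. For fixed $t$, the fraction of $Q$ that lies in $I_{h-u}(t)$ is at most $8\lambda^{-u}$, because $I$ is rich. So (3.2) gives

$$\mathbb E[Z^2]=\frac1{|Q|^2}\sum_{t,t'\in Q}q^{|N_t\cap N_{t'}|}\le1+8\sum_{u\ge1}(q/\lambda)^u\le2 .$$

By Cauchy–Schwarz, $\Pr[Z>0]\ge1/2$. The result follows from Lemma 3.1(ii). That lemma holds for all families simultaneously, so it does not matter that the algorithm knows the holes. ∎

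**LEMMA 3.4.** *In a phase that is not lucky, the algorithm pays at least $qms/8$.*

*Proof.* A round that is not cheap costs at least $(q+1)s$ in rent. We may therefore assume that there are at most $m/8$ such rounds.

Let $I$ be rich, let $r$ be in its first half, and let $x\in X(I)$. Choose $t\in Q(I)$ such that $x$ lies in the hole of every word of $N(t,I)$. The bundles of those words do not contain the page $(r,\sigma_r,x)$. Every other word $\tau\in T_t$ belongs to some $T_{t'}$ with $t'<\min I\le r$. As the phase is not lucky, $\tau_r\ne\sigma_r$, so its bundle does not contain the page either. Hence the page is absent from the cache at some step in the second part of round $t$.

This page is requested in round $r$, and again at the end of every block that has $r$ in its first half. Each such block ends before the second half of the next larger one begins. So the absences found for different blocks are separated by requests, and each requires its own eviction in this phase. By Lemma 3.3 and Claim 2, the number of evictions is at least

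$$\sum_{I\text{ rich}}\frac{|I|}2\cdot\frac s4\ \ge\ \frac{qms}4 .\qquad ∎$$

The algorithm's expected cost per phase is thus at least $qms/16$. Comparing with Lemma 3.2 gives the ratio $q/320$, and completes the proof of Theorem 1.1.

## 4 Elastic Caching with XOS Costs

For the upper bound, let $a$ be an additive function in the representation of $C$ that attains the maximum at $A$. For every $B\subseteq A$,

$$C(A)+a(A)=2a(B)+2a(A\setminus B)\le2\big(C(B)+a(A\setminus B)\big).$$

After lowering $a_j$ to 0, these prices satisfy (2.1) with $K=2$. The proof of Lemma 2.2 uses only (2.1), so Algorithm 2.1 is 2-competitive with these prices. It runs in polynomial time, given an oracle that returns $a$.

The rest of this section proves the lower bound. Fix a small $\delta>0$. A *fractional cover* of $A$ assigns non-negative amounts to the available sets, so that each page of $A$ lies in sets of total amount at least 1. Its cost is the sum of the amounts times the prices of the sets.

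### 4.1 A Game with Disappearing Bundles.

A *game* consists of a finite set $U$ of weighted pages, a complete $b$-ary tree of depth $T$, and a bundle $P_\tau\subseteq U$ for each leaf $\tau$. At a node $v$, the available sets are the bundles of the leaves in the subtree of $v$, at price 1, and $U$ itself, at price 4. Let $C_v(A)$ be the cost of the cheapest fractional cover of $A$ by these sets, or 1 if that is larger.

A uniformly random path $v_1,\dots,v_T$ is revealed one node at a time, where $v_t$ has depth $t$. The player starts with $A_0=U$, and chooses $A_t\subseteq A_{t-1}$ after seeing $v_t$. The player's cost is

$$w(U\setminus A_T)+\sum_{t=1}^TC_{v_t}(A_t).$$

**LEMMA 4.1.** *There is a game in which $w(U\setminus P_\tau)\le T$ for every leaf $\tau$, and every online player has expected cost at least $(4-10\delta)T$.*

A player who knows the leaf pays at most $2T$. The idea is that a page's chance $p$ of lying outside the final bundle rises slowly, unless it drops to zero. Evicting pages when they reach level $p$ costs $1/p$ per step, and holding them until then costs $1/(1-p)$ per step. The sum is at least 4.

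*Proof.* Choose an integer $L$ with $(1-\delta)^L\le\delta$, a multiple $J$ of 4 with $J\ge16L/\delta$, and integers $T\ge J/\delta$ and $b\ge16/\delta$.

*The pages.* There are classes $c=1,\dots,T-J+1$. A page of class $c$ is an assignment of bits to all nodes at depths $c+1,\dots,c+J-1$. Give these assignments the product measure in which a bit at depth $c+l$ equals 1 with probability $l/(l+1)$. The weight of a page is $J$ times its probability.

The bundle $P_\tau$ omits a page exactly when all its bits on the path to $\tau$ equal 1. This has probability $1/J$, so $P_\tau$ omits weight 1 from each class.

We say that class $c$ is in *stage* $j$ at time $t=c+j-1$. A page of the class is then *at risk* if its bits at $v_{c+1},\dots,v_t$ all equal 1. The pages at risk have total weight $J/j$. Conditioned on being at risk, a page is omitted by any given leaf below $v_t$ with probability $j/J$. We consider only the stages $1\le j\le3J/4$. Put $f_j=1/(1-j/J)$, so that $f_0=1$, $f_{3J/4}=4$ and $f_j-f_{j-1}\le16/J$.

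*The covers.* We may assume that the player is deterministic. For $t<T$, fix a cheapest cover of $A_t$ at $v_t$, and let $\zeta_t$ be the amount it puts on leaves in the subtree of $v_{t+1}$. The cover has total amount at most 4 and is chosen before $v_{t+1}$, so $\mathbb E[4\zeta_t]\le16/b\le\delta$.

Move the amount $\zeta_t$ to $U$. The resulting cover costs at most $Y_t:=C_{v_t}(A_t)+4\zeta_t$. Apart from $U$, it uses only leaves that branch off the path at $v_t$.

*The evictions.* Now fix the whole path, which fixes all the sets $A_t$ and their covers. Call stage $j$ of class $c$ *tight* if $Y_{c+j-1}\le(1-\delta)f_j$.

For a page at risk in stage $j$, its coverage at time $t=c+j-1$ depends only on its bits in the subtrees that branch off at $v_t$. Since $f_j\le4$ and $U$ has price 4, the mean coverage is at most $Y_t/f_j$. In a tight stage, Markov's inequality shows that the coverage reaches 1 with probability at most $1-\delta$. Different stages involve disjoint sets of bits, none of them on the path, so these events are independent.

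If class $c$ has at least $L$ tight stages, let $j_c$ be the $L$-th one. A page at risk in stage $j_c$ was at risk in all earlier stages. So at most a $(1-\delta)^L\le\delta$ fraction of these pages, by weight, remain in $A_T$. The class thus incurs eviction cost at least $(1-\delta)J/j_c$. If the class has fewer than $L$ tight stages, put $j_c=3J/4$.

*The rent.* Since $Y_t\ge1$, we have

$$\frac{Y_t}{1-\delta}\ \ge\ 1+\sum_{j=1}^{3J/4}(f_j-f_{j-1})\,\mathbf 1[Y_t>(1-\delta)f_j].$$

Sum over $t<T$, and assign the term for $(t,j)$ to class $t-j+1$ if that class exists. Each class also receives one of the leading 1's. At most $L$ stages of class $c$ up to $j_c$ are tight, and $16L/J\le\delta$. Therefore

$$\sum_{t<T}Y_t\ge(1-\delta)\sum_c\,(f_{j_c}-\delta).$$

Finally, $f_j+J/j\ge4$ for every stage $j$, and $f_{3J/4}=4$. So each class contributes at least $(1-\delta)(4-\delta)$ to $w(U\setminus A_T)+\sum_tY_t$. There are at least $(1-\delta)T$ classes. Subtracting the terms $4\zeta_t$, the expected cost is at least $(1-\delta)^2(4-\delta)T-\delta T\ge(4-10\delta)T$. ∎

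### 4.2 From the Game to a Fixed Cost Function.

Take the game of Lemma 4.1, and integers $H\ge4/\delta$ and $R\ge w(U)/(\delta T)$. Put $D_h=(RT)^{H-h}$ and $D=D_0$.

**The Instance.** For $1\le h\le H$, a page of *level* $h$ is a tuple $(v^1,\dots,v^{h-1};i)$, where the $v^g$ are tree nodes and $i\in U$. We call $(v^1,\dots,v^{h-1})$ its *context*. Its weight is $w_iD_h/H$. There is one further page $\star$, of weight 1.

Each tuple of leaves $(\tau^1,\dots,\tau^H)$ defines a bundle. This bundle contains $\star$. It contains $(v^1,\dots,v^{h-1};i)$ exactly when $i\in P_{\tau^h}$ and $\tau^g$ lies in the subtree of $v^g$ for all $g<h$.

Let $C(A)$ be $\varepsilon$ times the cost of the cheapest fractional cover of $A$, where these bundles have price 1 and the set $V$ of all pages has price 4. Here $1/\varepsilon$ is a large integer. By LP duality, $C(A)/\varepsilon$ is the maximum of $y(A)$ over a polytope of non-negative vectors $y$ that does not depend on $A$. Hence $C$ is XOS.

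A phase is one call of the following procedure with the empty context.

> **Procedure** RUN$(v^1,\dots,v^{h-1})$
>
> If $h=H+1$, request $\star$ for $1/\varepsilon$ steps; this is an *idle period*. Otherwise play $R$ *games of level $h$*, each as follows.
>
> 1. Request all pages with context $(v^1,\dots,v^{h-1})$.
> 2. Draw a fresh random path $v_1,\dots,v_T$.
> 3. For $t=1,\dots,T$, call RUN$(v^1,\dots,v^{h-1},v_t)$.

A phase has $D$ idle periods and $D/(TD_h)$ games of level $h$. Each of the $T$ calls in such a game contains $D_h$ idle periods. The number of non-idle steps does not depend on $\varepsilon$. We choose $\varepsilon$ so small that their total rent is at most $\delta D$, whatever the cache holds.

**LEMMA 4.2.** *An offline schedule pays at most $(2+2\delta)D$ per phase.*

*Proof.* After the requests that open a game with final leaf $\tau$, evict the copies of $U\setminus P_\tau$ in its context. After the $R$ games of a call, evict all remaining pages of that context. During each idle period the cache then lies in one bundle, so the total rent is at most $(1+\delta)D$. The evictions cost at most

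$$\sum_{h=1}^H\frac D{TD_h}\cdot\frac{D_h}H\Big(T+\frac{w(U)}R\Big)\le(1+\delta)D.\qquad ∎$$

**LEMMA 4.3.** *Every deterministic online algorithm pays at least $(4-10\delta)D/(1+\delta)$ per phase in expectation.*

*Proof.* Consider an idle step with current nodes $v^1,\dots,v^H$, and let its rent be $\varepsilon Y$. We have $Y\ge1$, since $\star$ is cached. Let $A^h\subseteq U$ correspond to the cached pages with context $(v^1,\dots,v^{h-1})$.

The *type* of a bundle $(\tau^1,\dots,\tau^H)$ is the least $h$ for which $\tau^h$ is outside the subtree of $v^h$, or $H+1$ if there is none. Take a cheapest cover of the cache, and let $z_h$ be its total amount on bundles of type $h$. We turn it into a cover of $A^h$ at node $v^h$ of the game, as follows.

- Discard bundles of type less than $h$. They contain no page of this context.
- Replace $V$, and each bundle of type $h$, by $U$.
- Replace each bundle of type greater than $h$ by $P_{\tau^h}$, which is available at $v^h$.

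This shows that $C_{v^h}(A^h)\le Y+4z_h$. Since $\sum_hz_h\le Y$, we get

$$Y\ge\frac1{H+4}\sum_{h=1}^HC_{v^h}(A^h).\tag{4.1}$$

Now fix one game of level $h$. Let $A_t\subseteq U$ correspond to the pages that have stayed in the cache from their request at the start of this game to the end of its $t$-th call. Condition on the paths drawn for all other games, which are independent of this one. Then $A_t$ depends only on $v_1,\dots,v_t$, so it defines an online player. By Lemma 4.1, this player's expected cost is at least $(4-10\delta)T$.

At every idle step of the $t$-th call we have $A_t\subseteq A^h$. Also, the algorithm pays at least $w(U\setminus A_T)D_h/H$ for evicting level-$h$ pages during this game. Combining these facts with (4.1), its expected cost in the phase is at least

$$\sum_{h=1}^H\frac D{TD_h}\cdot\frac{D_h}{H+4}\,(4-10\delta)T\ \ge\ \frac{(4-10\delta)D}{1+\delta}.\qquad ∎$$

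The ratio of the bounds in Lemmas 4.3 and 4.2 tends to 2 as $\delta\to0$. This proves Theorem 1.2.

## 5 Deterministic Algorithms for Arbitrary Monotone Costs

We first check that $\rho(C)$ is well defined. If (1.1) holds for $K$, it holds for all larger values. It holds for $K=n$, since then $\Pr[B=A]\ge1-(n-1)/n=1/n$. To see that the infimum is attained, take a test satisfying the hypothesis of (1.1) at the infimum. Replace $B$ by $A$ with probability $\varepsilon$, apply (1.1) at the infimum divided by $1-\varepsilon$, and let $\varepsilon\to0$.

*Proof of Theorem 1.3.* The upper bound is Lemma 2.2.

For the lower bound, choose $K<K_1<K_2<\rho(C)$. There is a test $(A,j,B)$ with $\Pr[i\notin B]\le1/K_2$ for all $i\in A$ and $\mathbb E[C(B)]<C(A)/K_2$. In particular, $C(A)>0$. Let all weights equal $w$, where $w$ is large enough that $w/K_2+C(A)\le w/K_1$.

The adversary requests a page of $A$ that is missing from the algorithm's cache, if there is one. Otherwise it requests $j$. Suppose there are $F$ steps of the first kind and $F'$ of the second. The algorithm evicts at least $F-n$ pages, and it holds all of $A$ in the step preceding each step of the second kind. Thus

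$$ALG\ge w(F-n)+F'\,C(A).$$

The schedule $O_t=B\cup\{i_t\}$, with $B$ drawn once, has expected cost at most

$$F\Big(\frac w{K_2}+C(A)\Big)+F'\,\frac{C(A)}{K_2}\ \le\ \frac{ALG+wn}{K_1}.$$

Since $ALG$ grows without bound, the algorithm is not $K$-competitive. ∎

**COROLLARY 5.1.** *For monotone subadditive costs on $n$ pages, the optimal deterministic ratio is $(1+o(1))\ln n/\ln\ln n$.*

*Proof.* The upper bound is Theorem 1.1(a). For the lower bound, let $q\ge2$, and let the pages be $\star$ and the $q$-element subsets of $[q^2]$. There are at most $(eq)^q+1$ pages. For $r\in[q^2]$, bundle $r$ consists of $\star$ and all subsets that avoid $r$. Let $C(A)$ be the least number of bundles covering $A$.

Any $q$ bundles miss the page formed by their indices, so $C(V)>q$. A uniformly random bundle has cost 1, contains $\star$, and misses every other page with probability $1/q$. Hence $\rho(C)>q$. Now take $q$ as large as $n$ permits and apply Theorem 1.3. ∎

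Condition (1.1) is easy to check for other classes. For example, the class MPH-$r$ of [11] consists of the maxima of functions $A\mapsto\sum_{S\subseteq A,\,|S|\le r}c_S$ with all $c_S\ge0$. With $K=r+1$, each such $S\subseteq A$ lies in $B$ with probability at least $1-r/K=1/K$. So these costs have a deterministic $(r+1)$-competitive algorithm.

## 6 A Randomized Algorithm for Submodular Costs

Let $G(y)=(e^y-1)/(e-1)$, and draw a threshold $\Theta\in(0,1)$ with distribution function $G$. Each page has a level $y_i\in[0,1]$, initially 1. The cache is always $\{i:y_i<\Theta\}$. Let

$$\Pi=\{a\ge0:\ a(B)\le C(B)\text{ for all }B\subseteq V\}.$$

> **Algorithm 6.1** Update at time $t$
>
> 1. Set $y_{i_t}\leftarrow0$.
> 2. Among the vectors $a\in\Pi$ with $a_i\le w_i(1-y_i)$ for all $i\ne i_t$, choose one maximizing
> $$a_{i_t}+\sum_{i\ne i_t}\int_0^{a_i}\big(1-G(y_i+u/w_i)\big)\,du .$$
> 3. Set $y_i\leftarrow y_i+a_i/w_i$ for all $i\ne i_t$.

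**LEMMA 6.1.** *The expected cost of step $t$ is at most $\frac e{e-1}\,a(V)$.*

*Proof.* Let $y$ denote the new levels, and put $x_i=1-G(y_i)$. Then $x$ is the gradient of the objective in Step 2 at $a$.

We claim that $a$ maximizes $\langle x,\cdot\rangle$ over $\Pi$. Take a maximizer $a^*$, which we may assume vanishes wherever $x$ does. The constraint $a_i\le w_i(1-y_i)$ of Step 2 is tight only where $x_i=0$. So a small move from $a$ towards $a^*$ is feasible in Step 2, and hence $\langle x,a^*-a\rangle\le0$.

By Edmonds' greedy theorem [9], for monotone submodular $C$ this maximum equals $\int_0^1C(\{i:x_i>u\})\,du$. Since $1-G(\Theta)$ is uniform on $(0,1)$, the integral is the expected rent. Thus the expected rent is $\sum_ia_i(1-G(y_i))$.

As $G$ is convex, the expected eviction cost is at most $\sum_ia_iG'(y_i)$. The lemma follows from the identity $1-G+G'=e/(e-1)$. ∎

For any schedule $(O_t)$, the vector chosen at time $t$ satisfies $a(V)\le C(O_t)+a(V\setminus O_t)$. Summing over $t$, and applying Fact 1.1 and Lemma 6.1, proves Theorem 1.4.
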